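\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{Extremal Solutions of the Nonlinear Matrix Equation
$X+A^{*}\overline{X}^{-1}A=I$: A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Zhou, Cai and
Lam. The theorem says that $X+A^{*}\overline{X}^{-1}A=I$ has a positive definite
solution exactly when an associated equation $W+B^{\mathrm{T}}W^{-1}B=I$ with
real $B$ has one. In that case both equations have maximal solutions and, if $A$
is nonsingular, minimal solutions, and these correspond under the real
representation of complex matrices. The proof rests on one observation: $B$
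anticommutes with the matrix representing the imaginary unit, while the second
equation does not depend on the sign of $B$. This treats the maximal and the
minimal solution at once. Together with a classical reduction, it also shows that
the nonsingularity assumption can be dropped.
\end{abstract}

\section{Introduction}

The matrix equation $X+A^{*}X^{-1}A=Q$ with $Q>0$, called the standard equation
below, occurs in network theory, filtering and control. Its positive definite
solutions were studied through shorted operators in \cite{amt90}, through a fixed
point iteration in \cite{e93}, and through factorizations of rational matrix
functions in \cite{err93}. Algorithms can be found in \cite{gl99} and \cite{m02}.
The conjugate equation $X+A^{*}\overline{X}^{-1}A=I$ was investigated by Zhou,
Cai and Lam \cite{zcl13}, studied further in \cite{lzl14}, and connected with the
optimal control of antilinear systems in \cite{z17}. The main result of
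\cite{zcl13}, restated as Theorem \ref{th1} below, reduces its solvability and
its extremal solutions to those of a standard equation of twice the size with a
real coefficient $B$.

Two earlier arguments are closest to ours. The proof in \cite{zcl13} quotes from
\cite{err93} the existence of the extremal solutions of the standard equation and
the convergence of the fixed point iteration. It shows by induction that every
iterate represents a complex matrix, and passes to the limit. The minimal
solution then takes a second argument, involving the duals of both equations.
Chiang \cite[Theorem 2.1]{c16} works directly with a wider class of equations.
Under a solvability condition he obtains the maximal solution and, for
nonsingular $A$, the minimal one, from three coupled sequences built with the
Sherman--Morrison--Woodbury formula. That theorem does not include the
correspondence with the real equation.

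In this paper we observe that the solutions of the conjugate equation are the
solutions of the real equation that are fixed by two order-preserving symmetries.
A largest or smallest solution is fixed by every such symmetry, and the theorem
follows. No structure has to be tracked through an iteration, no dual of the
conjugate equation is needed, and a single argument transfers both extremal
solutions. That argument does not use the invertibility of $A$, which allows us
to remove this assumption in Theorem \ref{th2}.

Everything needed is proved here from elementary linear algebra, including the
existence of the extremal solutions of a solvable standard equation. The devices
used for that existence statement are classical and not ours: the monotone
iteration, the substitution $W\mapsto I-W$, and the reduction of a singular
coefficient to one of smaller size (see \cite{amt90}, \cite{e93} and especially
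\cite{err93}). The real equation and identity (\ref{eqid}) come from
\cite{zcl13}. It is also a familiar principle that a uniquely determined solution
inherits the symmetries of its equation, and the realness of extremal solutions
for real data is in \cite[Theorem 8.1]{err93}. Our contribution is to point out
the symmetry that changes the sign of $B$ and to derive the theorem from it.

Section \ref{sec2} states the problem and two lemmas, whose short proofs are in
the Appendix. Section \ref{sec3} proves the theorem of \cite{zcl13}. Section
\ref{sec4}, which is not needed for that proof, treats singular $A$, and Section
\ref{sec5} concludes.

\textbf{Notation}: The transpose, conjugate and conjugate transpose of $M$ are
$M^{\mathrm{T}}$, $\overline{M}$ and $M^{*}$, and $\mathrm{j}=\sqrt{-1}$. For
Hermitian matrices, $Y\leq Z$ ($Y<Z$) means that $Z-Y$ is positive semidefinite
(definite). As in \cite{zcl13}, an element of a set of Hermitian matrices is
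called \emph{maximal} (\emph{minimal}) if it is $\geq$ ($\leq$) every element of
the set. Such an element is unique when it exists.

\section{\label{sec2}Problem Formulation and Preliminary Results}

Given $A\in\mathbf{C}^{n\times n}$, we look for solutions $X>0$ of
\begin{equation}
X+A^{*}\overline{X}^{-1}A=I_{n}. \label{eq1}
\end{equation}
For $M=M_{1}+\mathrm{j}M_{2}$ with $M_{1},M_{2}\in\mathbf{R}^{n\times n}$ we
write, following \cite{zcl13},
\[
M^{\heartsuit}=\begin{bmatrix}M_{1}&-M_{2}\\ M_{2}&M_{1}\end{bmatrix},\qquad
M^{\lozenge}=\begin{bmatrix}M_{2}&M_{1}\\ M_{1}&-M_{2}\end{bmatrix}.
\]
We also put
\[
E=\begin{bmatrix}0&I_{n}\\ I_{n}&0\end{bmatrix},\qquad
J=(\mathrm{j}I_{n})^{\heartsuit}=\begin{bmatrix}0&-I_{n}\\ I_{n}&0\end{bmatrix},
\qquad V=\begin{bmatrix}\mathrm{j}I_{n}\\ I_{n}\end{bmatrix}.
\]
Thus $E$ and $J$ are orthogonal and $M^{\lozenge}=EM^{\heartsuit}$. The real
equation associated with (\ref{eq1}) is
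\begin{equation}
W+(A^{\lozenge})^{\mathrm{T}}W^{-1}A^{\lozenge}=I_{2n}. \label{eq2}
\end{equation}
For any $B\in\mathbf{C}^{m\times m}$, let
\[
\mathcal{S}(B)=\{W\in\mathbf{C}^{m\times m}:\ W>0,\ W+B^{*}W^{-1}B=I_{m}\},
\]
so that $\mathcal{S}(A^{\lozenge})$ is the set of positive definite solutions of
(\ref{eq2}). Directly from the definition, for every unitary $U$,
\begin{equation}
\overline{\mathcal{S}(B)}=\mathcal{S}(\overline{B}),\qquad
U^{*}\mathcal{S}(B)U=\mathcal{S}(U^{*}BU),\qquad
\mathcal{S}(-B)=\mathcal{S}(B), \label{eqsym}
\end{equation}
where conjugation and multiplication are applied to each element of the set.

The first lemma is classical \cite{err93}. It is proved in Appendix A.

\begin{lemma}
\label{lm1}If $\mathcal{S}(B)$ is nonempty, then it has a maximal element. If in
addition $B$ is nonsingular, then it has a minimal element.
\end{lemma}

The second lemma records the rules of the real representation. It is verified in
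Appendix B.

\begin{lemma}
\label{lm2}Let $A,M,X\in\mathbf{C}^{n\times n}$ with $X>0$.
\begin{enumerate}
\item The map $M\mapsto M^{\heartsuit}$ is a real-linear bijection onto the real
$2n\times2n$ matrices that commute with $J$, and
$M=\frac{1}{2}V^{*}M^{\heartsuit}V$. Moreover, $M\geq0$ ($M>0$) if and only if
$M^{\heartsuit}\geq0$ ($M^{\heartsuit}>0$).

\item We have $J^{\mathrm{T}}A^{\lozenge}J=-A^{\lozenge}$ and
\begin{equation}
\bigl(X+A^{*}\overline{X}^{-1}A\bigr)^{\heartsuit}
=X^{\heartsuit}+(A^{\lozenge})^{\mathrm{T}}(X^{\heartsuit})^{-1}A^{\lozenge}.
\label{eqid}
\end{equation}
\end{enumerate}
\end{lemma}

\section{\label{sec3}Necessary and Sufficient Conditions}

We now prove Theorem 1 of \cite{zcl13}.

\begin{theorem}
\label{th1}Equation (\ref{eq1}) has a solution $X>0$ if and only if equation
(\ref{eq2}) has a solution $W>0$. When this is so, the following hold.
\begin{enumerate}
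\item Equations (\ref{eq1}) and (\ref{eq2}) have maximal positive definite
solutions $X_{+}$ and $W_{+}$, with $W_{+}=X_{+}^{\heartsuit}$ and
$X_{+}=\frac{1}{2}V^{*}W_{+}V$.

\item If $A$ is nonsingular, they have minimal positive definite solutions
$X_{-}$ and $W_{-}$, with $W_{-}=X_{-}^{\heartsuit}$ and
$X_{-}=\frac{1}{2}V^{*}W_{-}V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $B=A^{\lozenge}$ and consider the two order-preserving maps
\begin{equation}
W\mapsto\overline{W},\qquad W\mapsto J^{\mathrm{T}}WJ. \label{eqmaps}
\end{equation}
By Lemma \ref{lm2}, $X\mapsto X^{\heartsuit}$ is an order isomorphism from the
set of positive definite solutions of (\ref{eq1}) onto the set of elements of
$\mathcal{S}(B)$ fixed by both maps, with inverse $W\mapsto\frac{1}{2}V^{*}WV$.
In particular, if (\ref{eq1}) has a positive definite solution, so does
(\ref{eq2}).

Since $\overline{B}=B$ and $J^{\mathrm{T}}BJ=-B$, it follows from (\ref{eqsym})
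that both maps send $\mathcal{S}(B)$ onto itself. As they preserve order, they
send a maximal (minimal) element of $\mathcal{S}(B)$ to a maximal (minimal)
element, that is, to itself. Hence:
\begin{quote}
$(\ast)$ If $\mathcal{S}(B)$ has a maximal (minimal) element, then this element
is $X^{\heartsuit}$ for a solution $X>0$ of (\ref{eq1}), and $X$ is the maximal
(minimal) positive definite solution of (\ref{eq1}).
\end{quote}

Now let $\mathcal{S}(B)$ be nonempty. By Lemma \ref{lm1} it has a maximal
element, so $(\ast)$ gives the converse implication and Item 1. If $A$ is
nonsingular, then so is $B=EA^{\heartsuit}$. Lemma \ref{lm1} then provides a
minimal element, and $(\ast)$ gives Item 2.
\end{proof}

\begin{remark}
We have allowed complex Hermitian solutions of (\ref{eq2}). Since $W_{+}$ and
$W_{-}$ turn out to be real, the theorem also holds if only real symmetric
solutions of (\ref{eq2}) are admitted.
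\end{remark}

Solutions that are not extremal need not be fixed by the maps (\ref{eqmaps}).

\begin{example}
Let $n=1$ and $A=\frac{2}{5}\mathrm{j}$, so that
$A^{\lozenge}=\mathrm{diag}(\frac{2}{5},-\frac{2}{5})$. The positive solutions of
(\ref{eq1}) are $\frac{1}{5}$ and $\frac{4}{5}$, and so
$W_{-}=\frac{1}{5}I_{2}$ and $W_{+}=\frac{4}{5}I_{2}$. Equation (\ref{eq2}) also
has the solutions $\mathrm{diag}(\frac{1}{5},\frac{4}{5})$ and
$\mathrm{diag}(\frac{4}{5},\frac{1}{5})$. The map $W\mapsto J^{\mathrm{T}}WJ$
exchanges these two, and neither comes from a solution of (\ref{eq1}).
\end{example}

\section{\label{sec4}Minimal Solution for a Singular Coefficient}

Both \cite[Theorem 1]{zcl13} and \cite[Theorem 2.1]{c16} assume that $A$ is
nonsingular in order to obtain the minimal solution. Statement $(\ast)$ holds for
every $A$, which leads to the following extension.

\begin{theorem}
\label{th2}Let $A\in\mathbf{C}^{n\times n}$ be arbitrary, and assume that
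(\ref{eq1}) has a positive definite solution. Then (\ref{eq1}) and (\ref{eq2})
have minimal positive definite solutions $X_{-}$ and $W_{-}$, with
$W_{-}=X_{-}^{\heartsuit}$ and $X_{-}=\frac{1}{2}V^{*}W_{-}V$.
\end{theorem}

\begin{proof}
By Theorem \ref{th1} and $(\ast)$, it suffices to show that every nonempty
$\mathcal{S}(B)$, $B\in\mathbf{C}^{m\times m}$, has a minimal element. This is
known \cite[Theorem 3.4]{err93}, and we include a proof by induction on $m$.

If $B$ is nonsingular, Lemma \ref{lm1} applies, and if $B=0$ then
$\mathcal{S}(B)=\{I_{m}\}$. This covers $m=1$. Let $m>1$ and let $B$ be singular.
By (\ref{eqsym}) we may apply a unitary similarity and assume that
\[
B=\begin{bmatrix}C&0\\ D&0\end{bmatrix},\qquad
C\in\mathbf{C}^{(m-1)\times(m-1)}.
\]
The last row and column of $B^{*}W^{-1}B$ then vanish for every $W>0$. Hence
$\mathcal{S}(B)$ consists exactly of the matrices $\mathrm{diag}(Z,1)$ with $Z>0$
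and
\[
Z+C^{*}Z^{-1}C=Q,\qquad Q=I_{m-1}-D^{*}D.
\]
As such a $Z$ exists, $Q>0$. Therefore
$Y\mapsto\mathrm{diag}(Q^{1/2}YQ^{1/2},1)$ is an order isomorphism from
$\mathcal{S}(Q^{-1/2}CQ^{-1/2})$ onto $\mathcal{S}(B)$, and the induction
hypothesis applies.
\end{proof}

\section{\label{sec5}Conclusion}

The positive definite solutions of $X+A^{*}\overline{X}^{-1}A=I$ correspond to
the common fixed points of two order-preserving symmetries of a standard equation
with a real coefficient. When that equation has a positive definite solution, it
has a maximal and a minimal one, and both must be such fixed points. This proves
the theorem of Zhou, Cai and Lam, and extends its statement on the minimal
solution to singular $A$.

\section*{Appendix}

\subsection*{A: Proof of Lemma \ref{lm1}}

Inversion reverses the order of positive definite matrices, so
$F(Z)=I-B^{*}Z^{-1}B$ is order-preserving for $Z>0$. Every $W\in\mathcal{S}(B)$
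satisfies $W\leq I$, and hence $W=F(W)\leq F(I)\leq I$. Applying $F$ repeatedly
gives
\[
0<W\leq F^{k+1}(I)\leq F^{k}(I),\qquad k\geq0.
\]
Being nonincreasing and bounded below, the sequence $F^{k}(I)$ converges to a
matrix $W_{+}\geq W>0$, and $F(W_{+})=W_{+}$ by continuity. Since the sequence
does not depend on $W$, its limit is the maximal element of $\mathcal{S}(B)$.

Let $B$ be nonsingular and $W\in\mathcal{S}(B)$. Then $I-W=B^{*}W^{-1}B>0$ and
$B(I-W)^{-1}B^{*}=W$, that is, $I-W\in\mathcal{S}(B^{*})$. The same holds with
$B$ and $B^{*}$ exchanged, so $Z\mapsto I-Z$ is an order-reversing bijection from
$\mathcal{S}(B^{*})$ onto $\mathcal{S}(B)$. It carries the maximal element of the
first set to a minimal element of the second.\ \rule{0.5em}{0.5em}

\subsection*{B: Proof of Lemma \ref{lm2}}

\textit{Proof of Item 1}: Identify $x=u+\mathrm{j}v\in\mathbf{C}^{n}$ with
$(u,v)\in\mathbf{R}^{2n}$, so that the Euclidean inner product is
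$\operatorname{Re}(x^{*}y)$. Then $M^{\heartsuit}$ is the matrix of the map
$x\mapsto Mx$. Hence $(\cdot)^{\heartsuit}$ is injective and real-linear, and
preserves the identity, products, inverses and adjoints. Its range is as stated,
because a real-linear map is complex-linear exactly when it commutes with
multiplication by $\mathrm{j}$. Further, $M$ is Hermitian exactly when
$M^{\heartsuit}$ is symmetric, and then they have the same quadratic form, which
gives the statement on positivity. Finally, $M^{\heartsuit}V=VM$ and
$V^{*}V=2I_{n}$ give the formula for $M$.

\textit{Proof of Item 2}: Exchanging block rows and block columns gives
$EM^{\heartsuit}E=(\overline{M})^{\heartsuit}$. For $M=\mathrm{j}I_{n}$ this says
that $J$ anticommutes with $E$. Since $J$ commutes with $A^{\heartsuit}$, it
anticommutes with $A^{\lozenge}=EA^{\heartsuit}$. For $M=X^{-1}$ we obtain
\[
(A^{\lozenge})^{\mathrm{T}}(X^{\heartsuit})^{-1}A^{\lozenge}
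=(A^{*})^{\heartsuit}E(X^{-1})^{\heartsuit}EA^{\heartsuit}
=\bigl(A^{*}\overline{X}^{-1}A\bigr)^{\heartsuit},
\]
which proves (\ref{eqid}).\ \rule{0.5em}{0.5em}

\begin{thebibliography}{9}

\bibitem{amt90} W. N. Anderson, Jr., T. D. Morley and G. E. Trapp, Positive
solutions to $X=A-BX^{-1}B^{*}$, \emph{Linear Algebra Appl.} 134 (1990), 53--62.

\bibitem{c16} C.-Y. Chiang, On a class of nonlinear matrix equations
$X\pm A^{H}f(X)^{-1}A=Q$, arXiv:1602.02199, 2016.

\bibitem{e93} J. C. Engwerda, On the existence of a positive definite solution of
the matrix equation $X+A^{\mathrm{T}}X^{-1}A=I$, \emph{Linear Algebra Appl.} 194
(1993), 91--108.

\bibitem{err93} J. C. Engwerda, A. C. M. Ran and A. L. Rijkeboer, Necessary and
sufficient conditions for the existence of a positive definite solution of the
matrix equation $X+A^{*}X^{-1}A=Q$, \emph{Linear Algebra Appl.} 186 (1993),
255--275.

\bibitem{gl99} C.-H. Guo and P. Lancaster, Iterative solution of two matrix
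equations, \emph{Math. Comp.} 68 (1999), 1589--1603.

\bibitem{lzl14} Z.-Y. Li, B. Zhou and J. Lam, Towards positive definite solutions
of a class of nonlinear matrix equations, \emph{Appl. Math. Comput.} 237 (2014),
546--559.

\bibitem{m02} B. Meini, Efficient computation of the extreme solutions of
$X+A^{*}X^{-1}A=Q$ and $X-A^{*}X^{-1}A=Q$, \emph{Math. Comp.} 71 (2002),
1189--1204.

\bibitem{z17} B. Zhou, On linear quadratic optimal control of discrete-time
complex-valued linear systems, arXiv:1709.05033, 2017.

\bibitem{zcl13} B. Zhou, G.-B. Cai and J. Lam, Positive definite solutions of the
nonlinear matrix equation $X+A^{\mathrm{H}}\overline{X}^{-1}A=I$, \emph{Appl.
Math. Comput.} 219 (2013), 7377--7391; arXiv:1211.1872.

\end{thebibliography}

\end{document}
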